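# A short proof of the complexity bounds for a proximal-Newton method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the iteration-complexity bounds of Marques Alves and Svaiter for their proximal-Newton method. The objective is a convex function on a real Hilbert space, with a Lipschitz continuous Hessian, a minimizer and a bounded initial level set. We exhibit a potential that drops by at least one in every iteration until the gradient is small. The bounds for function values and for gradients then follow from two elementary estimates of the same integral. They hold for all admissible parameters and are no larger than the original ones.

**2000 Mathematics Subject Classification:** 90C25, 90C30, 49M15.

**Keywords** Smooth convex optimization · Proximal-Newton method · Complexity · Potential function

## 1 Introduction

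This paper is about the worst-case cost of minimizing a convex function with Lipschitz continuous Hessian by Newton steps. Pure Newton steps may be undefined or may diverge, so global guarantees require some safeguard. The cubic regularization of Nesterov and Polyak [12] reaches accuracy $\rho$ in $\mathcal O(1/\sqrt\rho)$ iterations when the initial level set is bounded, but it solves a nonlinear subproblem in each of them. Proximal-Newton methods regularize with a quadratic term instead. Those in [1,11] combine the relative error criterion of Solodov and Svaiter [13] with a large-step condition, which they enforce by a search over the proximal parameter.

Marques Alves and Svaiter [9] removed this search. Their method solves one linear system per iteration and then moves the proximal parameter up or down by a fixed factor. Their main results [9, Theorems 4.2 and 4.3] are explicit bounds of order $1/\sqrt\rho+\log(1/\rho)$ for function values and for gradients, again for a bounded initial level set. The proof first studies an abstract inexact proximal point method. It derives and solves an implicit recurrence for the function values, and obtains a gradient rate from the second half of the iterates. It then identifies a subsequence of the Newton iterates with the abstract method, and treats the remaining iterations by a case distinction. We know of no other proof. The extension to variational inequalities in [8] is also analyzed through an abstract method and a subsequence. The later schemes with one linear system per iteration in [3,4,10], of which [3] is accelerated, are different algorithms, and their analyses do not cover the method of [9].

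Here we prove both theorems of [9] directly, with no abstract method, recurrence, subsequence or intermediate convergence rate. The key observation is that a large step lowers the optimality gap by at least an explicit nondecreasing function $h$ of the *current* gap, and that one such function serves both stopping criteria. We add twice the integral of $1/h$ to a counter for the proximal parameter. The sum falls by at least one in every iteration, whichever branch the method takes.

Several ingredients are borrowed. The residual bound (Lemma 2.1), Proposition 2.1(a) and the descent inequality (10) are from [9], the last going back to [1]; we prove them in full. Bounding a number of steps by $\int dt/h(t)$ is the deterministic case of an argument of Karp, Upfal and Wigderson [5], also known as the variable drift theorem (see [7]). Offsetting the increases of a regularization parameter against its decreases is standard for adaptive methods [2,12], and a potential replaces such a count for a first-order method in [6, Appendix A.7]. Our contribution is the explicit estimate in Proposition 2.1(b) and its use in the potential of Proposition 3.1.

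**Contents.** Section 2 recalls the method and estimates the effect of one iteration. Section 3 introduces the potential, proves the two complexity bounds and compares them with those of [9].

**Notation.** Throughout, $\mathcal H$ is a real Hilbert space of any dimension, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $t^+=\max\{t,0\}$ and $\log^+t=(\log t)^+$.

## 2 The proximal-Newton method and its one-step estimates

Our problem is

$$
\text{minimize}\quad f(x)\qquad\text{subject to}\quad x\in\mathcal H, \tag{1}
$$

where $f:\mathcal H\to\mathbb R$ is convex and twice differentiable, and $\nabla^2f$ is Lipschitz continuous with constant $L>0$. Integration along a segment gives

$$
\|\nabla f(y+s)-\nabla f(y)-\nabla^2f(y)s\|\le\frac L2\|s\|^2\qquad\forall\,y,s\in\mathcal H. \tag{2}
$$

The method is Algorithm 2 of [9], without any change.

> **Algorithm 1** The proximal-Newton method of Marques Alves and Svaiter
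>
> **0)** Choose $\sigma,\theta\in\,]0,1[$ and $x_0=y_0$ with $\nabla f(x_0)\neq0$. Put $i=1$ and
> $$
> \eta:=\frac{2\theta^2}{\sigma L},\qquad \tau:=\frac{2(1-\theta)}{2+\theta/\sigma+\sqrt{(2+\theta/\sigma)^2-4(1-\theta)}},\qquad \lambda_1:=\sqrt{\frac{2\theta}{L\|\nabla f(x_0)\|}}\,; \tag{3}
> $$
> **1)** put $y_i:=y_{i-1}+s_i$, where
> $$
> \big(\lambda_i\nabla^2f(y_{i-1})+I\big)s_i=-\big(\lambda_i\nabla f(y_{i-1})+y_{i-1}-x_{i-1}\big); \tag{4}
> $$
> **2)** if $\nabla f(y_i)=0$, return $y_i$;
>
> **3.a)** (*large iteration*) if $\lambda_i\|y_i-x_{i-1}\|\ge\eta$, put $x_i:=(1-\tau)x_{i-1}+\tau y_i$ and $\lambda_{i+1}:=(1-\tau)\lambda_i$;
>
> **3.b)** (*short iteration*) otherwise, put $x_i:=x_{i-1}$ and $\lambda_{i+1}:=\lambda_i/(1-\tau)$;
>
> **4)** increase $i$ by one and repeat from step 1.

*Remarks.* 1) The Hessian is self-adjoint and positive semidefinite, so the operator in (4) has an inverse of norm at most one. 2) The number $\tau$ is the smaller root of $t^2-(2+\theta/\sigma)t+1-\theta$, which is positive at $0$ and negative at $1$. Hence

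$$
0<\tau<1,\qquad \sigma(1-\tau)^2=\theta(\sigma+\tau). \tag{5}
$$

As in [9], we assume from here on that (1) has a solution $\bar x$ and that the level set $\{x: f(x)\le f(x_0)\}$ has finite diameter $\mathcal D_0$. We abbreviate

$$
g_i:=\nabla f(y_i),\qquad d_i:=x_{i-1}-y_i,\qquad \Delta(x):=f(x)-f(\bar x),\qquad \Delta_i:=\Delta(x_i).
$$

Both $\Delta_0$ and $\mathcal D_0$ are positive because $\nabla f(x_0)\ne0$. Define

$$
c:=\sqrt{\eta(1-\sigma)},\qquad \kappa:=\frac{\tau}{2\mathcal D_0^{3/2}/c+3\sqrt{\Delta_0}}. \tag{6}
$$

The first lemma says that $y_i$ nearly solves the proximal equation $\lambda_i\nabla f(y)+y-x_{i-1}=0$.

**Lemma 2.1** *In every iteration $i$, the residual $r_i:=\lambda_ig_i-d_i$ satisfies*

$$
\lambda_i\|r_i\|\le\sigma\eta. \tag{7}
$$

*Proof* Let $p_i:=\lambda_ig_{i-1}+y_{i-1}-x_{i-1}$. We prove (7), together with $\lambda_i\|p_i\|\le2\theta/L$, by induction. The latter holds for $i=1$ by (3). Suppose it holds for $i$. By (4), $\|s_i\|\le\|p_i\|$ and $r_i=\lambda_i(g_i-g_{i-1}-\nabla^2f(y_{i-1})s_i)$. So (2) gives

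$$
\lambda_i\|r_i\|\le\frac L2\big(\lambda_i\|p_i\|\big)^2\le\frac{2\theta^2}{L}=\sigma\eta .
$$

After a large iteration, $p_{i+1}=(1-\tau)r_i$, so $\lambda_{i+1}\|p_{i+1}\|\le\sigma\eta\le2\theta/L$. After a short one, $p_{i+1}=(r_i+\tau d_i)/(1-\tau)$ and $\lambda_i\|d_i\|<\eta$, so (5) gives

$$
\lambda_{i+1}\|p_{i+1}\|\le\frac{(\sigma+\tau)\eta}{(1-\tau)^2}=\frac{\sigma\eta}{\theta}=\frac{2\theta}L.\qquad\square
$$

Next is an elementary fact about convex functions. It applies also to points outside the initial level set.

**Lemma 2.2** *For every $y\in\mathcal H$,*

$$
\min\{\Delta(y),\Delta_0\}\le\mathcal D_0\|\nabla f(y)\|. \tag{8}
$$

*Proof* By continuity, the left-hand side equals $\Delta(z)$ for some $z=\bar x+t(y-\bar x)$ with $t\in[0,1]$. Then $\|z-\bar x\|\le\mathcal D_0$, and convexity gives

$$
\Delta(z)\le t\Delta(y)\le\langle\nabla f(y),z-\bar x\rangle\le\mathcal D_0\|\nabla f(y)\|.\qquad\square
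$$

**Proposition 2.1** *The following hold:*

(a) *if iteration $i$ is short, then $\lambda_i^2\|g_i\|<(1+\sigma)\eta$;*

(b) *if iteration $i$ is large, then*

$$
\Delta_{i-1}-\Delta_i\ge\max\big\{\tau c\|g_i\|^{3/2},\;2\kappa\,\Delta_{i-1}^{3/2}\big\}. \tag{9}
$$

*Proof* (a) By (7), $\lambda_i^2\|g_i\|\le\lambda_i\|r_i\|+\lambda_i\|d_i\|<\sigma\eta+\eta$.

(b) We drop the index from $\lambda_i,g_i,d_i$. Since $\lambda\|d\|\ge\eta$, (7) gives $\|\lambda g-d\|\le\sigma\|d\|$. Squaring this inequality yields

$$
2\lambda\langle g,d\rangle\ge\lambda^2\|g\|^2+(1-\sigma^2)\|d\|^2\ge2\lambda\sqrt{1-\sigma^2}\,\|g\|\|d\|,
$$

while the triangle inequality yields $(1+\sigma)\|d\|^2\ge\lambda\|g\|\|d\|\ge\eta\|g\|$. Hence, by convexity,

$$
\delta:=f(x_{i-1})-f(y_i)\ge\langle g,d\rangle\ge c\|g\|^{3/2}. \tag{10}
$$

Convexity also gives $\Delta_{i-1}-\Delta_i\ge\tau\delta$, which proves the first bound in (9).

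This bound holds in all large iterations, and short ones do not move $x_i$, so $\{\Delta_i\}$ is nonincreasing. Thus $\Delta(y_i)\le\Delta_{i-1}\le\Delta_0$. The mean value theorem for $t\mapsto t^{3/2}$, followed by (8) and (10), now gives

$$
\Delta_{i-1}^{3/2}\le\Delta(y_i)^{3/2}+\frac32\sqrt{\Delta_0}\,\delta\le\Big(\frac{\mathcal D_0^{3/2}}{c}+\frac32\sqrt{\Delta_0}\Big)\delta=\frac{\tau\delta}{2\kappa},
$$

which proves the second bound. $\square$

## 3 Complexity analysis

We now count the iterations needed to produce a point $x$ with $f(x)-f(\bar x)\le\rho$, or with $\|\nabla f(x)\|\le\rho$. A point returned in step 2 meets both criteria. For $\varepsilon>0$ and $t\ge0$, define

$$
h_\varepsilon(t):=\max\big\{\tau c\,\varepsilon^{3/2},\,2\kappa\,t^{3/2}\big\},\qquad 
\ell(\varepsilon):=\left\lceil\frac1{2\tau}\log^+\!\left(\frac{\theta(1+\sigma)\|\nabla f(x_0)\|}{\sigma\varepsilon}\right)\right\rceil. \tag{11}
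$$

Both complexity bounds come from the next inequality.

**Proposition 3.1** *If $\varepsilon>0$ and $\|g_i\|>\varepsilon$ for $i=1,\dots,N$, then*

$$
N\le2\int_{\Delta_N}^{\Delta_0}\frac{dt}{h_\varepsilon(t)}+\ell(\varepsilon). \tag{12}
$$

*Proof* For $0\le i\le N$, let $n_i$ be the least integer $n\ge0$ such that $\varepsilon\lambda_{i+1}^2\ge(1-\tau)^{2n}(1+\sigma)\eta$, and consider the potential

$$
\Psi_i:=n_i+2\int_0^{\Delta_i}\frac{dt}{h_\varepsilon(t)}.
$$

We claim that $\Psi_i\le\Psi_{i-1}-1$ for $1\le i\le N$.

If iteration $i$ is short, Proposition 2.1(a) gives $\varepsilon\lambda_i^2<(1+\sigma)\eta$, that is, $n_{i-1}\ge1$. Since $\lambda_{i+1}=\lambda_i/(1-\tau)$, we get $n_i=n_{i-1}-1$. The integral does not change.

If iteration $i$ is large, then $\lambda_{i+1}=(1-\tau)\lambda_i$, so $n_i\le n_{i-1}+1$. The integral term falls by at least two, because $h_\varepsilon$ is nondecreasing and (9) gives

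$$
\int_{\Delta_i}^{\Delta_{i-1}}\frac{dt}{h_\varepsilon(t)}\ge\frac{\Delta_{i-1}-\Delta_i}{h_\varepsilon(\Delta_{i-1})}\ge1.
$$

This proves the claim, and so $N\le\Psi_0-\Psi_N$. To obtain (12), note that $n_N\ge0$ and $n_0\le\ell(\varepsilon)$. The last inequality follows from $1-\tau\le e^{-\tau}$ and $(1+\sigma)\eta/\lambda_1^2=\theta(1+\sigma)\|\nabla f(x_0)\|/\sigma$. $\square$

We come to the main results.

**Theorem 3.1** *Let $f$ be convex with an $L$-Lipschitz Hessian and a minimizer $\bar x$, and suppose $\mathcal D_0<\infty$. Let $\kappa$ and $\ell$ be as in (6) and (11). For every $\rho>0$, Algorithm 1 produces a point $x$, among the $x_i$ and $y_i$, with $f(x)-f(\bar x)\le\rho$ within*

$$
1+\frac2\kappa\left(\frac1{\sqrt\rho}-\frac1{\sqrt{\Delta_0}}\right)^{+}+\ell(\rho/\mathcal D_0) \tag{13}
$$

*iterations.*

*Proof* If $\rho\ge\Delta_0$, take $x=x_0$. Otherwise, suppose that the first $N$ iterations produce no such point. Then $\Delta_N>\rho$, and Lemma 2.2 gives $\|g_i\|>\rho/\mathcal D_0$ for $1\le i\le N$. By (12) with $\varepsilon=\rho/\mathcal D_0$,

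$$
N\le2\int_\rho^{\Delta_0}\frac{dt}{2\kappa t^{3/2}}+\ell(\rho/\mathcal D_0)=\frac2\kappa\left(\frac1{\sqrt\rho}-\frac1{\sqrt{\Delta_0}}\right)+\ell(\rho/\mathcal D_0).\qquad\square
$$

**Theorem 3.2** *In the setting of Theorem 3.1, with $c$ as in (6), Algorithm 1 produces a point $y_i$ with $\|\nabla f(y_i)\|\le\rho$ within*

$$
1+\frac{4}{(\tau c)^{1/3}\kappa^{2/3}\sqrt\rho}+\ell(\rho) \tag{14}
$$

*iterations.*

*Proof* Suppose that $\|g_i\|>\rho$ for $1\le i\le N$. For $a,b>0$, splitting the integral at $t=(a/b)^{2/3}$ gives

$$
\int_0^\infty\frac{dt}{\max\{a,bt^{3/2}\}}=\frac{3}{a^{1/3}b^{2/3}}.
$$

Take $a=\tau c\rho^{3/2}$ and $b=2\kappa$. By (12) with $\varepsilon=\rho$,

$$
N\le\frac{6}{2^{2/3}(\tau c)^{1/3}\kappa^{2/3}\sqrt\rho}+\ell(\rho),
$$

and $6/2^{2/3}<4$. $\square$

*Remarks.* 1) In our notation, the bounds of [9, Theorems 4.2 and 4.3] are

$$
M=2\left\lceil1+\frac1{\widehat{\mathcal E}}\left(\frac1{\sqrt\rho}-\frac1{\sqrt{\Delta_0}}\right)^{+}\right\rceil+2+\ell(\rho/\mathcal D_0),\qquad
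\widetilde M=2\left\lceil1+\frac{2}{(\tau c)^{1/3}\widehat{\mathcal E}^{\,2/3}\sqrt\rho}\right\rceil+2+\ell(\rho),
$$

where $\mathcal E=\tau c/\mathcal D_0^{3/2}$ and

$$
\widehat{\mathcal E}=\frac{\tau\mathcal E}{2+3\mathcal E\sqrt{\Delta_0}}=\frac{\tau}{2\mathcal D_0^{3/2}/(\tau c)+3\sqrt{\Delta_0}}.
$$

Since $\tau<1$, we have $\widehat{\mathcal E}<\kappa$. Hence (13) is at most $M$ and (14) is at most $\widetilde M$, for all $\sigma,\theta\in\,]0,1[$ and all $\rho>0$. Both theorems of [9] therefore follow with their stated constants.

2) The proof of [9, Proposition 4.3(b)] uses $f(y_i)\le f(x_0)$ in short iterations, although the descent estimate it invokes concerns large ones. Lemma 2.2 makes that inequality unnecessary.
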